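# How Many Integrals Does a Sharpness Measure Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tahmasebi et al. (2024) write sharpness measures as functions of $m$ integrals $\int\psi_\ell(\frac12v^THv)\,d\mu_\ell(v)$ of the $d\times d$ loss Hessian $H$. They prove that $m=d$ suffices for every continuous function of the eigenvalues, and they expect a small $m$ to cover the measures of practical interest. We prove lower bounds on $m$ for integrals that can be differentiated under the integral sign. The bounds hold even if every hyperparameter is tailored to the target. First, under the hypotheses of their explicit-bias theorem, the top eigenvalue and the determinant each need exactly $d$ integrals. Second, we classify the analytic spectral sums $\operatorname{tr}f(H)$ for twice differentiable integrals. The number needed is bounded in $d$ if and only if $f'$ is rational, and for large $d$ it is then an explicit degree of $f'$, at least locally. Third, we construct a smooth spectral measure whose gradient is, at some Hessian, almost orthogonal to the gradient of any given measure with $m=o(d)$. This bound has no dependence on Lipschitz constants. We also show that $m=d(d+1)/2$ is optimal for general functions of the Hessian when the integrals are smooth.

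## 1 Introduction

An overparameterized model has many minimizers of its training loss, and the optimizer decides which one is returned. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) bases this decision on curvature. Its objective favors minimizers at which the top Hessian eigenvalue is small (Wen et al., 2023).

Tahmasebi et al. (2024) turned this idea into a design principle. Their $(\phi,\psi,\mu)$-sharpness measures apply an outer function $\phi$ to $m$ averages of directional curvatures, and each comes with a training objective biased toward it. The class is universal: $m=d$ gives all continuous functions of the eigenvalues, and $m=d(d+1)/2$ gives all continuous functions of the Hessian.

Since $d$ is the number of model parameters, neither value is usable for a neural network. On the other hand, the trace needs only $m=1$ and the Frobenius norm only $m=2$. From such examples, Tahmasebi et al. suggest that a small $m$ is enough in practice. They prove no lower bound.

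This leads to the question of the present paper: *which sharpness measures can be built from few integrals?* Counting dimensions does not answer it. The target is a single scalar and the integrals may be chosen with the target in mind, so they need not determine the spectrum.

We call the least possible $m$ the *width* of the measure, and we study it for integrals that can be differentiated under the integral sign. Our contributions are as follows.

- **Exact widths.** The top eigenvalue and the determinant have width exactly $d$, and the $k$-th elementary symmetric function of the eigenvalues has width exactly $k$. The bound $m=d$ therefore cannot be lowered by one, even for the measure that SAM itself minimizes. The bound $d(d+1)/2$ is attained by polynomials.
- **A classification.** A spectral sum $\operatorname{tr}f(H)$ has bounded width exactly when $f'$ is rational. Otherwise its width exceeds $d/3$ on every open set of Hessians.
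- **A barrier to approximation.** Approximating the gradient of every smooth spectral measure, even to constant accuracy, takes $m=\Theta(d)$.
- **A local formula.** Near a Hessian whose top eigenvalue is simple, two integrals give that eigenvalue exactly.

## 2 Related Work

The closest work is Tahmasebi et al. (2024), whose Theorems 1 and 2 are the upper bounds that we match. Gong and Li (2025) study exponentially tilted SAM. Its regularizer uses one integral and, at stationary points, approaches a multiple of the top eigenvalue as the tilt tends to infinity. Our results show that no regular choice with $m<d$ attains this limit. Sao (2026) shows that a few trace powers cannot determine the log-determinant. There the statistics are fixed in advance, whereas ours are chosen for the target.

Our question parallels that of the latent dimension of Deep Sets (Zaheer et al., 2017). Wagstaff et al. (2019) prove that the maximum of $d$ numbers needs $d$ continuous features of the form $\sum_ig(\lambda_i)$, and Wagstaff et al. (2022) prove a bound for uniform approximation. Their arguments rely on this additive form. Our integrals are not additive in the eigenvalues, and they may depend on the eigenvectors.

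Query lower bounds for spectral sums (Wimmer et al., 2014; Dereziński et al., 2026) count probes of the matrix. They do not bound $m$, because one integral may contain infinitely many probes.

We borrow several classical tools.

- Lemma 3 uses the Abel inversion of Gårding (1947), which Grinberg and Rubin (2004) applied to Radon transforms on Grassmannians.
- Theorem 2 follows the coefficient count that goes back to Hilbert's thirteenth problem (Hilbert, 1902).
- Theorem 3 adapts the use of null directions in the Gauss equation for isometric immersions (Chern and Kuiper, 1952; Otsuki, 1954). It also uses the link between divided differences and rational functions (Löwner, 1934; Antoulas and Anderson, 1986).
- Theorem 4 uses a unitary analogue of the fact that parity is independent of any proper subset of the bits.

## 3 Background

### 3.1 Setting

Let $d\ge2$ and $N=d(d+1)/2$. The space $\mathrm{Sym}_d$ of real symmetric matrices carries the Frobenius inner product and norm. Gradients are taken with respect to $H\in\mathrm{Sym}_d$. A function of $H$ is *spectral* if it depends only on the eigenvalues.

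A *body* is a compact convex subset of $\mathrm{Sym}_d$ with nonempty interior. Hessians at minimizers are positive semidefinite, so our main body is
$$\mathcal P=\{H:0\preceq H\preceq I\}.$$

### 3.2 Background on $(\phi,\psi,\mu)$-Sharpness Measures

Given functions $\psi_\ell:\mathbb R\to\mathbb R$ and Borel measures $\mu_\ell$ on $\mathbb R^d$, define the *features*
$$F_\ell(H)=\int\psi_\ell\big(\tfrac12v^THv\big)\,d\mu_\ell(v),\qquad \ell=1,\dots,m .$$
Write $F=(F_1,\dots,F_m)$. The associated sharpness measure is $\phi(F(H))$, evaluated at the Hessian of the training loss.

**Example 1.** For $v\sim\mathcal N(0,I)$, the $j$-th cumulant of $\frac12v^THv$ is $\frac{(j-1)!}{2}\operatorname{tr}H^j$. Hence $\operatorname{tr}H,\dots,\operatorname{tr}H^k$ are polynomials in the $k$ Gaussian features with $\psi_j(t)=t^j$, $j\le k$. By Newton's identities, so are the elementary symmetric functions $e_1,\dots,e_k$ of the eigenvalues. For $k=d$ these features determine the spectrum.

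**Example 2.** The Gaussian feature with $\psi(t)=e^{-t}$ equals $\det(I+H)^{-1/2}$. Thus $\det(I+H)$ needs one integral, although it has degree $d$. High degree alone does not force a large $m$.

## 4 The Width of a Sharpness Measure

**Definition 1 (Regular feature).** Let $s\ge1$. A feature is *$s$-regular* on a body $\mathcal K$ if $\psi\in C^s(\mathbb R)$, its integral converges absolutely at some point of $\mathcal K$, and
$$\int\|v\|^{2j}\max_{H\in\mathcal K}\big|\psi^{(j)}\big(\tfrac12v^THv\big)\big|\,d\mu(v)<\infty\qquad(1\le j\le s).$$

This condition comes from the framework itself. The algorithm of Tahmasebi et al. differentiates $\psi$. When the Hessians range over $\mathcal P$, the hypotheses of their explicit-bias theorem (their Theorem 3) imply $1$-regularity on $\mathcal P$. A smooth $\psi$ with a compactly supported finite $\mu$ is $s$-regular for all $s$, and so are the features in their two universality proofs.

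**Definition 2 (Width).** The *width* $w_s(S;\mathcal K)$ is the least $m$ such that $S=\phi\circ F$ on $\mathcal K$, for some $m$ features that are $s$-regular on $\mathcal K$ and some function $\phi:\mathbb R^m\to\mathbb R$.

We assume nothing about $\phi$, not even continuity. The measures $\mu_\ell$ need not be finite or rotation invariant. Lower bounds for $w_s$ also hold for larger $s$ and larger bodies.

We always have $w_s\le N$, because $N$ values of $v^THv$ determine $H$. For spectral $S$, Example 1 gives $w_s\le d$. Table 1 summarizes our results.

**Table 1.** Widths of sharpness measures.

| Measure | Domain | Regularity | Width | Reference |
|---|---|---|---|---|
| $\lambda_{\max}$, $\lambda_{\min}$, $\det$ | $\mathcal P$ | $s\ge1$ | $d$ | Corollary 1 |
| $\operatorname{tr}H^p$ $(0<p<1)$, $\operatorname{tr}(H\log H)$ | $\mathcal P$ | $s\ge1$ | $d$ | Corollary 1 |
| $e_k$ | $\mathcal P$ | $s\ge1$ | $k$ | Corollary 1 |
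| $\lambda_{\max}$ | near a simple top eigenvalue | $s\ge1$ | $\le2$ | Proposition 1 |
| generic polynomial of large degree $k$ | any body | $s\ge k$ | $N$ | Theorem 2 |
| $\operatorname{tr}H^k$, integer $1\le k\le d/3+1$ | any body | $s\ge2$ | $k$ | Theorem 3 |
| $\operatorname{tr}H(H+I)^{-1}$, $d\ge3$ | any body in $\mathcal P$ | $s\ge2$ | $2$ | Theorem 3 |
| $\operatorname{tr}e^H$, $\operatorname{tr}H^p$ $(p\notin\mathbb Z)$ | any positive definite body | $s\ge2$ | in $(d/3,d]$ | Theorem 3 |

## 5 Limits of Expressive Power

Our first theorem says that fewer than $d$ features always confuse some singular Hessian with nonsingular ones.

**Theorem 1 (Few features cannot detect low rank).** *Let $m<d$, and let $F_1,\dots,F_m$ be $1$-regular on $\mathcal P$. There are a matrix $H_0\in\mathcal P$ of rank at most $m$, a number $\varepsilon>0$, and a $C^1$ curve of invertible matrices $A_t$ with $A_0=I$, such that*
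$$H_t:=A_t(H_0+tI)A_t^T\in\mathcal P\quad\text{and}\quad F(H_t)=F(H_0)\qquad(0\le t\le\varepsilon).$$

**Corollary 1 (Exact widths).** *For every $s\ge1$:*

1. *$w_s(e_k;\mathcal P)=k$ for $1\le k\le d$.*
2. *Each of $\lambda_{\max}$, $\lambda_{\min}$, $\det$, $\operatorname{tr}H^p$ $(0<p<1)$ and $\operatorname{tr}(H\log H)$ has width $d$ on $\mathcal P$.*
3. *If an interior point of $\mathcal K$ has a top eigenvalue of multiplicity $k$, then $w_s(\lambda_{\max};\mathcal K)\ge k$.*

Appendix B contains both proofs.

The idea is to study the Jacobian minors of $F$, which do not involve $\phi$. An $r\times r$ minor is a superposition of functions that each depend on $H$ only through its restriction to an $r$-dimensional subspace. We show that such a superposition vanishes on $\mathcal P$ once it vanishes on the matrices of rank at most $r$. So at some low-rank matrix, rank-preserving motions already change $F$ in every available direction. These motions can cancel the effect of adding $tI$.

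Corollary 1 is consistent with the one-integral formula for the determinant in Tahmasebi et al. That formula uses Lebesgue measure and diverges at singular Hessians, which include all Hessians on a zero-loss manifold of positive dimension. The corollary shows that any regular exact replacement needs $d$ integrals.

The bound for $\lambda_{\max}$ could not have been proved by a computation at a generic Hessian, as the following identity shows.

**Proposition 1 (Two integrals near a simple top eigenvalue).** *Let $b$ be a unit vector, let $c\in\mathbb R$, and let $\sigma$ be the uniform probability measure on the unit sphere. For integers $k\ge1$, put*
$$G_k(H)=\int(v^THv-c)_+^k\,|b^Tv|\,d\sigma(v).$$
*If $v^THv<c<\lambda_{\max}(H)$ for all unit vectors $v\perp b$, then*
$$\lambda_{\max}(H)=c+\frac{2k+d+1}{2k+2}\cdot\frac{G_{k+1}(H)}{G_k(H)}.$$

The proof is in Appendix C. Both features are $s$-regular when $k>s$. Given a matrix with a simple top eigenvalue, take $b$ to be its top eigenvector and $c$ inside its spectral gap. The hypothesis then holds on a neighborhood of that matrix.

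For measures that also depend on the eigenvectors, the second universality bound is attained too.

**Theorem 2 (General functions of the Hessian).** *For each $d$ and all sufficiently large $k$, almost every polynomial $S$ of degree at most $k$ on $\mathrm{Sym}_d$ satisfies $w_k(S;\mathcal K)=N$ for every body $\mathcal K$.*

The proof is in Appendix D.

## 6 Spectral Sums of Small Width

Why are the trace, the Frobenius norm and the shifted determinant so cheap? The next theorem identifies the property they share.

Let $f$ be a nonconstant real-analytic function on an open interval $\mathcal I$. If $f'=P/Q$ for coprime polynomials $P$ and $Q$, define
$$\delta(f)=\max\{\deg P+1,\ \deg Q\}.$$
If $f'$ is not rational, set $\delta(f)=\infty$.

**Theorem 3 (Classification of spectral sums).** *Let $S(H)=\operatorname{tr}f(H)$, and let $\mathcal K$ be any body of matrices with eigenvalues in $\mathcal I$. Then*
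$$w_2(S;\mathcal K)\ \ge\ \min\{\delta(f),\ \lfloor d/3\rfloor+1\}.$$
*Conversely, suppose that $f'$ is rational. Then $w_s(S;\mathcal K)\le\delta(f)$ for all $s$, provided that all poles of $f'$ are real or that $\mathcal K$ lies in a sufficiently small neighborhood of a given matrix.*

The proof is in Appendix E.

The local width therefore equals $\delta(f)$ whenever $d\ge3\delta(f)-3$, and it is $\Theta(d)$ when $f'$ is not rational.

In particular, let $d\ge3$. Up to affine changes, the only spectral sums with $w_2=1$ are $\operatorname{tr}H$ and $\log|\det(H-zI)|$. These correspond to the trace and determinant rows in Table 1 of Tahmasebi et al., so their list of one-integral spectral sums is complete. The condition $d\ge3$ is needed, since for $d=2$ we have
$$\int\log(v^THv)\,d\sigma(v)=2\log\big(\tfrac12\operatorname{tr}H^{1/2}\big).$$

## 7 Approximate Universality

Exact representation may be more than training requires. A gradient method uses a regularizer only through its gradient, so one might hope to reproduce $\nabla S$ roughly with few features. This also fails.

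Let $\Pi_H$ be the orthogonal projection onto the span of $\nabla F_1(H),\dots,\nabla F_m(H)$.

**Theorem 4 (Gradients cannot be approximated).** *Let $d\ge9$ and $q=\lfloor d/9\rfloor$. There are a $C^\infty$ spectral function $S$ and a compact set $\mathcal M$ in the interior of $\mathcal P$, with $\|\nabla S\|=1$ on $\mathcal M$, such that the following holds. For every $m$ and every $m$ features that are $1$-regular on $\mathcal P$, some $H\in\mathcal M$ satisfies*
$$\|\Pi_H\nabla S(H)\|^2\le m/q .$$
*At this $H$, every differentiable $\phi$ satisfies*
$$\|\nabla S(H)-\nabla(\phi\circ F)(H)\|^2\ \ge\ 1-m/q .$$

The proof is in Appendix F.

The zero regularizer has gradient error $1$ on $\mathcal M$. So $m=o(d)$ features improve on it by only $o(1)$, however large or oscillatory $\phi$ and $\psi$ are.

In contrast, $m=d$ achieves any accuracy. Approximate $S$ in $C^1(\mathcal P)$ by a polynomial and average over orthogonal conjugations. The result is a polynomial in $e_1,\dots,e_d$, to which Example 1 applies. Hence approximating the gradients of all smooth spectral measures takes $m=\Theta(d)$.

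## 8 Conclusion

For regular features, both universality bounds of Tahmasebi et al. are optimal, and the spectral bound is already attained by the top eigenvalue. Among spectral sums, small width is explained by rationality of $f'$. Approximating gradients saves at most a constant factor over exact universality.

Our lower bounds make no claim about features that are not regular. We have not determined whether $d/3$ in Theorem 3 and $d/9$ in Theorem 4 can be raised to $(1-o(1))d$. We also leave open how many regular features are needed to approximate every spectral measure in value alone.

## Appendix A: Preliminary Lemmas

Let $\mathcal R$ be the linear span of the polynomials $H\mapsto(v^THv)^k$, for $v\in\mathbb R^d$ and $k\ge0$. Let $\mathcal R^r$ be the span of all products of $r$ elements of $\mathcal R$.

Let $\mathcal F^s(\mathcal K)$ be the closure of $\mathcal R$ in $C^s(\mathcal K)$. Its elements are $C^1$ limits of polynomials, so the chain rule holds for them up to the boundary of $\mathcal K$. Our lower bounds use only that the features lie in $\mathcal F^s(\mathcal K)$.

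**Lemma 1.**

*(a) Every $s$-regular feature on $\mathcal K$ lies in $\mathcal F^s(\mathcal K)$.*

*(b) The space $\mathcal R$ is preserved by partial derivatives, by substitutions $H\mapsto H_*\pm UHU^T$ (where $U$ may be rectangular), and by the maps $G\mapsto DG(H)[BH+HB^T]$ for $B\in\mathbb R^{d\times d}$.*

*Proof.* (a) Put $G_v(H)=\psi(\frac12v^THv)$. Approximating $\psi$ by polynomials in $C^s$ on a compact interval shows that $G_v\in\mathcal F^s(\mathcal K)$. The map $v\mapsto G_v$ is continuous into this separable Banach space. Definition 1 and the mean value theorem give $\int\|G_v\|_{C^s}\,d\mu<\infty$. So the feature is a Bochner integral in $\mathcal F^s(\mathcal K)$.

(b) The first two claims are immediate on the generators. For the third, $\tau\mapsto G((I+\tau B)H(I+\tau B)^T)$ is a polynomial in $\tau$ with values in $\mathcal R$. By interpolation its coefficients lie in $\mathcal R$, and the linear coefficient is $DG(H)[BH+HB^T]$. ∎

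**Lemma 2.** *Suppose that $S=\phi\circ F$ on an open set, where $S$ and $F$ are $C^s$ and $\phi$ is arbitrary. Let $r$ be the largest rank of $DF$ on this set. Near any point of rank $r$, after renumbering the features, $S=\varphi(F_1,\dots,F_r)$ for some $\varphi\in C^s$.*

*Proof.* Renumber so that $DF_1,\dots,DF_r$ are independent at the point. Complete $F_1,\dots,F_r$ to $C^s$ coordinates $(F_1,\dots,F_r,y)$ that range over a box. Since $r$ is maximal, the other features have zero derivative in $y$. Thus $F$ does not depend on $y$, and neither does $S$. Take $\varphi$ to be $S$ in these coordinates. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

**Lemma 3 (Uniqueness from low-rank matrices).** *Let $1\le r<d$, and let $J$ be a uniform limit on $\mathcal P$ of functions $J_n\in\mathcal R^r$. If $J$ vanishes on the matrices in $\mathcal P$ of rank at most $r$, then $J=0$ on $\mathcal P$.*

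*Proof.* For $\Sigma\in\mathcal P$, the function $H\mapsto J(\Sigma^{1/2}H\Sigma^{1/2})$ satisfies the same hypotheses. It is therefore enough to prove that $J(I)=0$.

**Step 1: Averaging.** Replace $J(H)$ and $J_n(H)$ by the averages of $J(O^THO)$ and $J_n(O^THO)$ over a Haar orthogonal matrix $O$. This preserves $J(I)$, the uniform convergence, and the vanishing on low-rank matrices.

Before averaging, $J_n$ is a finite sum of polynomials in matrices $V^THV$, where each $V\in\mathbb R^{d\times r}$ has orthonormal columns. After averaging, therefore,
$$J_n(H)=\mathbb E_O\,g_n\big((O^THO)_{[r]}\big).\tag{1}$$
Here $M_{[r]}$ is the leading $r\times r$ block of $M$, and $g_n$ is a polynomial on $\mathrm{Sym}_r$. We may take $g_n$ to be invariant under orthogonal conjugation.

**Step 2: Abel inversion.** Put $k=d-r$. For a function $u$ on $\mathrm{Sym}_r$ and a matrix $T\succ0$, define
$$\mathcal Au(Y)=\int_{\mathbb R^{r\times k}}u(Y+WW^T)\,dW,\qquad \mathcal Lu(T)=\int e^{\operatorname{tr}(TY)}u(Y)\,dY .$$
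If $u$ is continuous and supported in $\{Y\preceq I\}$, then so is $\mathcal Au$, because only $W$ with $WW^T\preceq I-Y$ contribute. If $\mathcal Lu(T)$ converges absolutely, then so does $\mathcal L\mathcal Au(T)$, and a Gaussian integral gives
$$\mathcal L\mathcal Au(T)=\pi^{rk/2}(\det T)^{-k/2}\,\mathcal Lu(T).$$

Since $\det T$ is a polynomial, there is a constant-coefficient differential operator $\mathcal D$ with $\mathcal L\mathcal Du=(\det T)\,\mathcal Lu$ for all $u\in C_c^\infty$. Given $u\in C_c^\infty(\{0\prec Y\prec I\})$, set
$$h=\pi^{-rk}\mathcal A\mathcal D^ku.$$
Then $h$ is continuous and supported in $\{Y\preceq I\}$, and $\mathcal L\mathcal Ah(T)=\mathcal Lu(T)$ for all $T\succ0$. Uniqueness of the Laplace transform gives
$$\mathcal Ah=u.\tag{2}$$

**Step 3: The $g_n$ tend to zero weakly.** Let $\chi\in C_c^\infty(\{0\prec Y\prec I\})$. The map $X\mapsto XX^T$ sends Lebesgue measure on $\mathbb R^{r\times r}$ to $c_r(\det Y)^{-1/2}dY$ on the positive definite cone, where $c_r>0$ (Muirhead, 1982, Theorem 2.1.14).

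Apply (2) to $u=c_r^{-1}(\det Y)^{1/2}\chi$, and write $Z=(X\ \ W)\in\mathbb R^{r\times d}$. Then
$$\int g_n\chi\,dY=\int g_n(XX^T)\,u(XX^T)\,dX=\int g_n(XX^T)\,h(ZZ^T)\,dZ .$$
Since $X$ is square, $g_n(XX^T)=g_n(X^TX)=g_n((Z^TZ)_{[r]})$. The signed measure $h(ZZ^T)\,dZ$ is invariant under $Z\mapsto ZO$. By (1),
$$\int g_n\chi\,dY=\int J_n(Z^TZ)\,h(ZZ^T)\,dZ .$$
This measure is finite. On its support, $Z^TZ$ lies in $\mathcal P$ and has rank at most $r$, so $J_n(Z^TZ)\to0$ uniformly there. Hence $\int g_n\chi\,dY\to0$.

**Step 4: Conclusion.** Let $\zeta$ be a smooth, conjugation-invariant probability density with compact support in the interior of $\mathcal P$. Its marginal $\chi$ on the block $H_{[r]}$ lies in $C_c^\infty(\{0\prec Y\prec I\})$. By (1) and Step 3,
$$\int J\zeta\,dH=\lim_n\int g_n\chi\,dY=0 .$$
Let the support of $\zeta$ shrink to $I$. Since $J$ is continuous, $J(I)=0$. ∎

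*Proof of Theorem 1.* Let $r\le m$ be the largest rank of $DF$ on $\mathcal P$. If $r=0$, then $F$ is constant, and we take $H_0=0$ and $A_t=I$. Assume that $r\ge1$.

By continuity, the rank $r$ is attained at some $H_*\succ0$. The map $B\mapsto BH_*+H_*B^T$ is onto $\mathrm{Sym}_d$. So after renumbering the features, we can choose $B_1,\dots,B_r$ such that
$$J(H)=\det\Big(DF_a(H)[B_bH+HB_b^T]\Big)_{a,b\le r}$$
is nonzero at $H_*$.

By Lemma 1, $J$ is a uniform limit of elements of $\mathcal R^r$. Lemma 3 gives $H_0\in\mathcal P$ of rank at most $r$ with $J(H_0)\ne0$. After multiplying $H_0$ by a scalar slightly below $1$, we also have $H_0\prec I$.

For $\theta\in\mathbb R^r$, put $A(\theta)=I+\sum_b\theta_bB_b$. For small $\theta$ and small $t\ge0$, the matrix $A(\theta)(H_0+tI)A(\theta)^T$ lies in $\mathcal P$. Let $\Phi(t,\theta)$ be the value of $(F_1,\dots,F_r)$ at this matrix. The formula $\Phi(-t,\theta)=2\Phi(0,\theta)-\Phi(t,\theta)$ extends $\Phi$ to a $C^1$ map near the origin, and
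$$\det\partial_\theta\Phi(0,0)=J(H_0)\ne0 .$$
The implicit function theorem gives a $C^1$ curve $\theta(t)$ with $\theta(0)=0$ and $\Phi(t,\theta(t))=\Phi(0,0)$.

Set $A_t=A(\theta(t))$. Then $F_1,\dots,F_r$ are constant along $H_t$. For small $t\geq 0$ we have $J(H_t)\ne0$, so their differentials at $H_t$ are independent. Since $r$ is maximal, these differentials span those of all the features. Hence $\frac{d}{dt}F(H_t)=0$. ∎

*Proof of Corollary 1.* Example 1 gives the upper bounds. For each lower bound, it suffices to show that the target is not constant along the curve $H_t$ of Theorem 1.

If $m<k$, then $e_k(H_0)=0$, while $e_k(H_t)>0$ for $t>0$. This proves part 1, which includes $\det=e_d$. The same argument applies to $\lambda_{\min}$.

For $\lambda_{\max}$, use the functions $H\mapsto F_\ell(I-H)$, which lie in $\mathcal F^1(\mathcal P)$ by Lemma 1, together with $\lambda_{\max}(I-H)=1-\lambda_{\min}(H)$.

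Next, $A_t=I+O(t)$, so the Courant–Fischer formula gives $\lambda_i(H_t)=(1+O(t))(\lambda_i(H_0)+t)$. If $\nu\ge1$ is the nullity of $H_0$, then
$$\operatorname{tr}H_t^p=\operatorname{tr}H_0^p+\nu t^p+O(t),\qquad \operatorname{tr}(H_t\log H_t)=\operatorname{tr}(H_0\log H_0)+\nu t\log t+O(t).$$
Neither is constant in $t$. This proves part 2.

In part 3 the case $k=1$ is trivial. Otherwise, let $H_*$ be the given point, and let the columns of $U\in\mathbb R^{d\times k}$ be an orthonormal basis of its top eigenspace. For a small $\eta>0$ and all $0\preceq Y\preceq I_k$, the matrix $H_*-\eta UYU^T$ lies in $\mathcal K$ and has top eigenvalue $\lambda_{\max}(H_*)-\eta\lambda_{\min}(Y)$. By Lemma 1(b), the bound for $\lambda_{\min}$ in dimension $k$ applies. ∎

## Appendix C: Proof of Proposition 1

Work in an eigenbasis of $H$, with $\lambda_1\ge\dots\ge\lambda_d$. The hypothesis and the Courant–Fischer formula give $\lambda_2<c<\lambda_1$. The unit vectors with $v^THv>c$ therefore form two antipodal caps,
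$$v=\pm\big(\sqrt{1-\|y\|^2},\,y\big),\qquad y\in E:=\Big\{y:\sum_{j\ge2}(\lambda_1-\lambda_j)y_j^2<\lambda_1-c\Big\}.$$
The ellipsoid $E$ lies inside the unit ball. By hypothesis $b^Tv$ does not vanish on either cap, so it has constant sign on each. In particular $b_1\ne0$.

Surface measure is proportional to $dy/\sqrt{1-\|y\|^2}$. Thus $|b^Tv|\,d\sigma$ is a constant multiple of $(|b_1|+\omega(y))\,dy$, where $\omega$ is odd. The odd part integrates to zero against the even function $(v^THv-c)^k$. Rescaling $E$ to the unit ball gives
$$G_k(H)=C(H)\,(\lambda_1-c)^k\int_{\|y\|<1}(1-\|y\|^2)^k\,dy,$$
where $C(H)>0$ does not depend on $k$. The last integral equals $\pi^{(d-1)/2}\,k!/\Gamma(k+\frac{d+1}2)$. Hence
$$\frac{G_{k+1}(H)}{G_k(H)}=(\lambda_1-c)\,\frac{2k+2}{2k+d+1}.\qquad∎$$

## Appendix D: Proof of Theorem 2

Suppose that a polynomial $S$ of degree at most $k$ has $w_k(S;\mathcal K)\le N-1$ on some body. By Lemma 2, $S=\varphi(F_1,\dots,F_{N-1})$ near an interior point $H_*$, with $\varphi\in C^k$. Here we add zero features if necessary.

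Let $T_a(X)$ be the degree-$k$ Taylor polynomial of $F_a(H_*+X)-F_a(H_*)$. By Lemma 1, it lies in the finite-dimensional space
$$\mathcal T=\operatorname{span}\{(v^TXv)^j:\ v\in\mathbb R^d,\ 1\le j\le k\}.$$
Expanding in monomials of $v$ shows that $\dim\mathcal T\le\sum_{j\le k}\binom{2j+d-1}{d-1}=O(k^d)$, for fixed $d$.

The polynomial $S(H_*+X)$ equals its own degree-$k$ Taylor polynomial. It is therefore the truncation to degree $k$ of $P(T_1(X),\dots,T_{N-1}(X))$, for some polynomial $P$ of degree at most $k$.

So $S$ lies in the image of one fixed polynomial map of the data $(H_*,T_1,\dots,T_{N-1},P)$. Because $d\le N-1$, the domain of this map has dimension
$$N+(N-1)\dim\mathcal T+\binom{N-1+k}{k}=O(k^{N-1}).$$
The polynomials of degree at most $k$ form a space of dimension $\binom{N+k}{k}\sim k^N/N!$. For large $k$, the image has measure zero in this space. ∎

## Appendix E: Proof of Theorem 3

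Write $g=f'$. The divided difference $g[s,t]=(g(s)-g(t))/(s-t)$ is analytic on $\mathcal I^2$. At $H=\operatorname{diag}(\lambda)$ we have $\nabla S=g(H)$, and the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$D^2S[X,Y]=\sum_{i,j}g[\lambda_i,\lambda_j]X_{ij}Y_{ij}.\tag{3}$$

### E.1 The lower bound

Suppose that $S=\phi\circ F$ on $\mathcal K$, with $m$ features that are $2$-regular, where $3m\le d$ and $m<\delta(f)$. We derive a contradiction. Since $S$ is nonconstant, $m\ge1$.

**Step 1: A nonzero determinant.** Fix distinct $t_1,\dots,t_m\in\mathcal I$. We claim that the functions $g,g[\cdot,t_1],\dots,g[\cdot,t_m]$ are linearly independent. A nontrivial relation with coefficients $b_0,\dots,b_m$ would read
$$g(s)\Big(b_0+\sum_j\frac{b_j}{s-t_j}\Big)=\sum_j\frac{b_j\,g(t_j)}{s-t_j}.$$
Multiplying by $\prod_j(s-t_j)$ would give $g=P/Q$ with $Q\ne0$, $\deg Q\le m$ and $\deg P\le m-1$. This contradicts $\delta(f)>m$.

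It follows that the analytic function
$$\Delta(s_1,\dots,s_{m+1};t_1,\dots,t_m)=\det\big(g(s_i),\ g[s_i,t_1],\ \dots,\ g[s_i,t_m]\big)_{i\le m+1}$$
is not identically zero.

**Step 2: Choice of a Hessian.** Let $r\le m$ be the largest rank of $DF$ on the interior of $\mathcal K$. It is attained on an open set. Choose $H$ in this set such that $\Delta\ne0$ on every $(2m+1)$-tuple of its eigenvalues with distinct indices. This is possible because the zero set of $\Delta$ is closed and nowhere dense. In particular, $g(H)\ne0$.

Work in an eigenbasis of $H$. By Lemma 2, $S=\varphi(F_1,\dots,F_r)$ near $H$ with $\varphi\in C^2$. Put $A_a=\nabla F_a(H)$, and write $\varphi_a$ and $\varphi_{ab}$ for the partial derivatives of $\varphi$. Then
$$g(H)=\sum_a\varphi_aA_a,\tag{4}$$
and the $\varphi_a$ are not all zero.

**Step 3: A complex null direction.** Any $r\le m$ homogeneous quadratic equations in $m+1$ complex unknowns have a nonzero solution. Choose $x\in\mathbb C^d\setminus\{0\}$, supported on the first $m+1$ coordinates, with $x^TA_ax=0$ for all $a\le r$. By (4),
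$$\sum_{i\le m+1}x_i^2\,g(\lambda_i)=0.\tag{5}$$

**Step 4: A quadratic form that vanishes for features.** Let $y\in\mathbb C^d$ be supported on the last $d-m-1$ coordinates, and put $Z=\frac12(xy^T+yx^T)$. For a $C^2$ function $G$, extend $D^2G(H)$ complex-bilinearly and define
$$\mathcal B_G(y)=D^2G[xx^T,yy^T]-D^2G[Z,Z].$$
For $G=(v^THv)^k$, both terms are the same multiple of $(v^Tx)^2(v^Ty)^2$. So $\mathcal B_{F_a}=0$ by Lemma 1. The chain rule and $x^TA_ax=0$ now give
$$\mathcal B_S(y)=-\sum_{a,b}\varphi_{ab}\,(x^TA_ay)(x^TA_by).$$
Since $g(H)$ is diagonal, (4) gives the nontrivial relation $\sum_a\varphi_a\,x^TA_ay=0$. The linear forms $y\mapsto x^TA_ay$ therefore span a space of dimension at most $m-1$. Hence $\mathcal B_S$ has rank at most $m-1$.

**Step 5: Contradiction.** By (3), the same form is diagonal:
$$\mathcal B_S(y)=-\frac12\sum_{j>m+1}\Big(\sum_{i\le m+1}x_i^2\,g[\lambda_i,\lambda_j]\Big)y_j^2 .$$
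At least $(d-m-1)-(m-1)\ge m$ of its coefficients must vanish, say those with indices $j_1,\dots,j_m$. Together with (5), this says that the nonzero vector $(x_i^2)_{i\le m+1}$ annihilates every column of the matrix that defines
$$\Delta(\lambda_1,\dots,\lambda_{m+1};\lambda_{j_1},\dots,\lambda_{j_m}).$$
This contradicts the choice of $H$. ∎

### E.2 The upper bound

Let $f'=P/Q$. Its poles lie outside $\mathcal I$. By partial fractions, $f$ is a linear combination of:

- a polynomial of degree at most $a=\max\{0,\deg P-\deg Q+1\}$;
- for each pole $z$ of $f'$ of order $k_z$, the functions $\log(z-t)$ and $(z-t)^{-j}$, $1\le j<k_z$.

For a real pole to the left of $\mathcal I$, use $t-z$ in place of $z-t$ throughout.

Example 1 handles the polynomial part with $a$ features. For the poles, we use the identity
$$\Gamma_z(H):=\int(z-v^THv)^{-d/2}\,d\sigma(v)=\prod_i(z-\lambda_i)^{-1/2}.$$
For real $z$, it is the Gaussian integral in polar coordinates. It extends to nonreal $z$ by analytic continuation, with principal branches.

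On the unit sphere, $v^THv$ stays in a compact subinterval of $\mathcal I$. After a smooth cutoff, the real and imaginary parts of $\partial_z^j\Gamma_z$ are therefore features that are $s$-regular for all $s$.

The values $\partial_z^j\Gamma_z(H)$, $0\le j<k_z$, determine $\operatorname{tr}(zI-H)^{-j}$ for $1\le j<k_z$, by logarithmic differentiation. They also determine $\operatorname{tr}\log(zI-H)$ modulo $4\pi\mathrm i\mathbb Z$. This ambiguity disappears if $z$ is real or if $\mathcal K$ is small enough.

A real pole costs $k_z$ real features, and a conjugate pair costs $2k_z$. The total is $a+\deg Q=\delta(f)$. ∎

## Appendix F: Proof of Theorem 4

We build $q$ distributions of Hessians with two properties. No spectrum occurs in two of them, and they give the same mean to every product of a few feature derivatives.

**Step 1: The Hessians.** Put $n=4q$, so that $d-2n\ge q$. For an $n\times n$ unitary matrix $U$, let $W=UU^T$ and define
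$$H(U)=\frac1{d+7}\Big[(2I+\operatorname{Re}W)\ \oplus\ \big(5I+\operatorname{Re}(e^{-\mathrm i}W)\big)\ \oplus\ \operatorname{diag}(7,8,\dots,6+d-2n)\Big],$$
where real parts are taken entrywise.

The matrix $W$ is symmetric and unitary, so $\overline W=W^{-1}$. If its eigenvalues are $e^{\mathrm i\alpha_1},\dots,e^{\mathrm i\alpha_n}$, then the first two blocks in the bracket have eigenvalues $2+\cos\alpha_l$ and $5+\cos(\alpha_l-1)$. Hence the spectra of the three blocks lie in disjoint intervals, and $H(U)$ lies in the interior of $\mathcal P$.

For $1\le j\le q$, let $\mathcal G_j=\{U:\det U=e^{\pi\mathrm ij/q}\}$. This is a coset of $SU(n)$, and we write $\mathbb E_j$ for expectation under its translated Haar probability measure. Put $\mathcal M_j=H(\mathcal G_j)$ and $\mathcal M=\bigcup_j\mathcal M_j$.

**Step 2: The spectrum determines $j$.** Suppose that $H(U)$ and $H(U')$ have the same spectrum. For $\alpha\in\mathbb R/2\pi\mathbb Z$, let $\nu(\alpha)$ be the multiplicity of $e^{\mathrm i\alpha}$ as an eigenvalue of $W$, minus its multiplicity as an eigenvalue of $W'$.

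The first block gives $\nu(-\alpha)=-\nu(\alpha)$, and the second gives $\nu(2-\alpha)=-\nu(\alpha)$. Hence $\nu(\alpha+2)=\nu(\alpha)$. Since $\nu$ has finite support and $\pi$ is irrational, $\nu=0$. In particular, $\det W=\det W'$.

On $\mathcal G_j$ we have $\det W=e^{2\pi\mathrm ij/q}$. Let $\mathcal O_j$ be the set of all orthogonal conjugates of matrices in $\mathcal M_j$. We have shown that the compact sets $\mathcal O_1,\dots,\mathcal O_q$ are pairwise disjoint.

**Step 3: The target.** Let $\Lambda_j(H)$ be the $(2n+j)$-th smallest eigenvalue of $H$. It is simple, and hence smooth, near $\mathcal O_j$. Choose smooth conjugation-invariant cutoffs $\chi_j$ with disjoint supports, such that $\chi_j=1$ near $\mathcal O_j$ and $\Lambda_j$ is simple on the support of $\chi_j$. Define
$$S=\sum_{j=1}^q\chi_j\Lambda_j .$$
This function is smooth and spectral. On $\mathcal M_j$ we have $\nabla S=E_j$, the matrix whose only nonzero entry is a $1$ in diagonal position $2n+j$. The matrices $E_1,\dots,E_q$ are orthonormal.

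**Step 4: Equal means.** Let $r<q$, and let $G$ be a uniform limit on $\mathcal P$ of elements of $\mathcal R^{2r}$. We claim that $\mathbb E_j\,G(H(U))$ does not depend on $j$. It suffices to treat
$$G(H)=\prod_{a\le2r}(v_a^THv_a)^{k_a}.$$

For real $z$, we have $z^TWz=(U^Tz)^T(U^Tz)$. So $G(H(U))$ depends on $U$ only through $U^Tz_1,\dots,U^Tz_{4r}$, where the $z_l\in\mathbb R^n$ are the first two blocks of the vectors $v_a$.

Since $4r<n$, some real unit vector $w$ is orthogonal to all the $z_l$. The matrix $R=I+(e^{\mathrm i\beta}-1)ww^T$ is unitary, has determinant $e^{\mathrm i\beta}$, and satisfies $(RU)^Tz_l=U^Tz_l$. Thus $U\mapsto RU$ leaves $G(H(U))$ unchanged. For a suitable $\beta$, it carries the measure on $\mathcal G_j$ to the measure on any other $\mathcal G_{j'}$. This proves the claim.

**Step 5: Averaging the projections.** The theorem is trivial if $m\ge q$, so let $m<q$. Let $r\le m$ be the largest rank of $DF$ on $\mathcal M$. If $r=0$, then $\Pi_H=0$ on $\mathcal M$ and we are done. Otherwise, renumber the features so that
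$$\Omega=\nabla F_1\wedge\dots\wedge\nabla F_r$$
is nonzero somewhere on $\mathcal M$. Define
$$u=\|\Omega\|^2,\qquad u_j=\|\Omega\|^2-\|E_j\wedge\Omega\|^2 .$$

At points of $\mathcal M$ where $\Omega\ne0$, the first $r$ gradients span all the others, because $r$ is maximal. Where $\Omega=0$, both $u$ and $u_j$ vanish. Hence, on all of $\mathcal M$,
$$u_j=u\,\|\Pi_HE_j\|^2,\qquad \sum_{j=1}^qu_j\le r\,u.\tag{6}$$

The functions $u$ and $u_j$ are homogeneous polynomials of degree $2r$ in the first derivatives of the features. By Lemma 1, Step 4 applies to them. So they have the same means $\bar u$ and $\bar u_j$ under all $q$ distributions.

Moreover, $\bar u>0$. Indeed, $u$ is continuous and nonnegative, and it is positive at a point in the support of one of the distributions.

By (6), some $j$ satisfies $\bar u_j\le(r/q)\,\bar u$. Compute both means under the $j$-th distribution, on whose support $E_j=\nabla S$. This gives
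$$\mathbb E_j\Big[u\cdot\big(\|\Pi_H\nabla S\|^2-r/q\big)\Big]\le0 .$$
Since $u\ge0$ and $\mathbb E_ju>0$, some $H\in\mathcal M_j$ satisfies $\|\Pi_H\nabla S(H)\|^2\le r/q\le m/q$.

Finally, $\nabla(\phi\circ F)(H)$ lies in the range of $\Pi_H$. Its squared distance from the unit vector $\nabla S(H)$ is therefore at least $1-m/q$. ∎
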